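# Black-Box Importance Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box importance sampling reweights points from an unknown proposal by minimizing a kernelized Stein discrepancy over the probability simplex. It was motivated by high dimensional problems, but its guarantees hold the dimension $d$ fixed. We determine what it computes when $d\to\infty$ and the sample size $n\ge\sqrt d$ grows polynomially in $d$. The target is a standard Gaussian, the kernel is the RBF kernel with the usual bandwidth, and the proposal is arbitrary subject to two $\chi^2$ bounds. The weights behave as the positive part of a polynomial plus Gaussian noise, specified by one explicit convex program. This gives the limiting bias, effective sample size and discrepancy at every such sample size. It also shows how the method can beat exact importance sampling while being inconsistent, and why non-negative weights help.

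## 1 Introduction

Importance sampling (IS) corrects a sample from a proposal $q$ toward a target $p$ with the weights $w_*=p/q$, so it needs a tractable proposal. Liu and Lee (2017) removed this requirement by choosing the weights that minimize a kernelized Stein discrepancy (KSD). In fixed dimension, they showed that these weights can converge faster than the exact ones. They also found experimentally that the simplex constraint stabilizes the method.

The method is intended for problems in which good tractable proposals are hard to find, and these are typically high dimensional. Fixed-dimension rates leave three basic questions open there. Which part of the proposal's bias is removed? In what sense are the weights better than $p/q$? What does the non-negativity constraint do?

We answer all three for a Gaussian target by computing the asymptotics of the weights exactly (Theorem 3.2). The consequences are as follows.

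- **The bias is removed one polynomial degree at a time.** When $d^m\ll n\ll d^{m+1}$, the weights converge to the non-negative function of least variance that matches the first $m$ moments of $p$. When $n\asymp d^m$, they also carry Gaussian noise, whose size we determine.
- **The gain over exact IS is paid for by bias.** Between these critical sizes, the average error over Hermite polynomials of high degree is at most that of exact IS. Yet for a shifted Gaussian proposal, a fixed tail probability is misestimated by a factor of two for all $\sqrt d\le n\le d^K$.
- **Non-negativity reduces the worst-case bias.** Between the critical sizes it never increases this bias, and it strictly decreases it whenever the constraint is active.

### Related Works

Consistency and rates for Stein weights are given by Liu and Lee (2017), Hodgkinson et al. (2020), Wang et al. (2023) and Li et al. (2024); see Liu et al. (2026) for a survey. Hayakawa (2026) bounds the error of simplex weights in kernel quadrature. These works give error bounds and do not identify the weights as $d$ grows.

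That a kernel method resolves degree $m$ at $n\approx d^m$, with higher degrees acting as a ridge, is known for kernel ridge regression (El Karoui, 2010; Ghorbani et al., 2021; Misiakiewicz, 2022; Xiao et al., 2022). Yan and Zhang (2023) find a related hierarchy in kernel tests. These estimators have closed forms, whereas simplex weights solve a constrained problem of support vector type.

Dietrich et al. (1999) treated support vector machines at $n\asymp d^m$ by the non-rigorous replica method. Rigorous universality results for non-quadratic losses cover the proportional regime (Hu and Lu, 2023; Montanari and Saeed, 2022) and the quadratic regime (Wen et al., 2025). We know of no earlier rigorous solution covering all degrees and unstructured sampling distributions.

Our leave-one-out expansion follows El Karoui (2018). Our limit program has the form suggested by the Gaussian min-max theorem (Thrampoulidis et al., 2015), which does not apply here because the features are not Gaussian. We instead obtain Gaussianity from a martingale over the sample points, which needs no symmetry of $q$. The limit between critical sizes is a population version of calibration weights (Deville and Särndal, 1992; Zubizarreta, 2015).

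**Preliminary and Notation.** Throughout, $p=\mathcal N(0,I_d)$. The vector $H_j(x)\in\mathbb R^{N_j}$, with $N_j=\binom{d+j-1}{j}$, lists the orthonormal Hermite polynomials of total degree $j$. We write $|\cdot|$ for the Euclidean norm, $\|P\|_p$ for the $L^2(p)$ norm, and $\|v\|_n^2=|v|^2/n$ for $v\in\mathbb R^n$. We set $z_\pm=\max(\pm z,0)$. For functions of independent variables $x\sim q$ and $Z\sim\mathcal N(0,1)$, the mean is $\mathbb E$ and the $L^2$ norm is $\|\cdot\|$. All limits are as $d\to\infty$.

## 2 Background: Kernelized Stein Discrepancy

Let $k(x,x')=\exp(-|x-x'|^2/h)$. The score of $p$ is $-x$, so the Stein kernel (Oates et al., 2017; Liu et al., 2016; Chwialkowski et al., 2016) is
$$k_p(x,x')=\sum_{l=1}^d(\partial_{x_l}-x_l)(\partial_{x'_l}-x'_l)\,k(x,x').$$
The black-box weights for points $x_1,\dots,x_n$ are
$$\hat w=\arg\min_w\Big\{\mathbb S(w)=\sum_{i,j}w_iw_jk_p(x_i,x_j)\quad\text{s.t.}\quad\sum_iw_i=1,\ \ w_i\ge0\Big\}.\tag{1}$$
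The *signed* weights solve (1) without the constraint $w_i\ge0$. Mehler's formula gives an exact expansion of the kernel.

**Proposition 2.1.** Let $\varepsilon=2/(h+2)$, $\tilde x=\sqrt{1+\varepsilon}\,x$, $g(x)=e^{-\varepsilon|x|^2/2}$ and $\xi_j=j\varepsilon^{j-1}$. Then
$$k_p(x,x')=(1+\varepsilon)(1-\varepsilon^2)^{d/2}\,g(x)g(x')\sum_{j\ge1}\xi_j\,H_j(\tilde x)\cdot H_j(\tilde x').$$

## 3 Stein Importance Weights in High Dimensions

**Assumption 3.1.** The points $x_i$ are i.i.d. from $q=q_d$, and the following hold for fixed $M<\infty$, $t>0$ and integer $m\ge1$.

1. $\mathbb E_q[(p/q)^2]\le M$ and $\mathbb E_p[(q/p)^2]\le M$.
2. The bandwidth, which may depend on the data, satisfies $2d/h\to t$ in probability.
3. $d^{m-1/2}\le n\le d^{m+1/2}$.

The first condition imposes no smoothness or low dimensional structure on $q$. The median heuristic satisfies the second with $t=1$, because all squared pairwise distances are $2d(1+o_P(1))$ by Lemma A.1(i). The ranges in the third cover all polynomial sample sizes above $\sqrt d$.

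Let $J$ be Poisson with mean $t$, and put
$$a_m=\Pr(J=m-1),\qquad b_m=\Pr(J\ge m),\qquad \alpha=n/N_m.$$
For a function $W=W(x,Z)$ define
$$\mathcal E(W)=b_m\|W\|^2+a_m\Big[\alpha\,\big|\mathbb E[WH_m(x)]\big|^2+\big(\|W\|-\sqrt\alpha\,\mathbb E[WZ]\big)_+^2\Big].$$
This functional is strongly convex, so there is a unique solution
$$W^\star=\arg\min\big\{\mathcal E(W)\quad\text{s.t.}\quad W\ge0,\ \ \mathbb EW=1,\ \ \mathbb E[WH_j(x)]=0\text{ for }1\le j<m\big\}.\tag{2}$$
The exact weight $w_*$ is feasible, and hence $b_m\le\mathcal E(W^\star)\le M$.

We call a function $F(x,u)$, which may depend on $d$, *admissible* if
$$|F(x,0)|\le B(x),\qquad|F(x,u)-F(x,u')|\le C\big(B(x)+|u|+|u'|\big)|u-u'|,$$
where $C$ and $\mathbb E_qB^2$ are bounded uniformly in $d$.

**Theorem 3.2.** Under Assumption 3.1, $W^\star=(\pi(x)+\sigma Z)_+$ for a polynomial $\pi$ of degree at most $m$ and a number $\sigma\ge0$, with $\|\pi\|_p+\sigma\le C(M,m,t)$. For every admissible $F$,
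$$\frac1n\sum_iF(x_i,n\hat w_i)-\mathbb EF(x,W^\star)\to0\qquad\text{and}\qquad\frac nd\,\mathbb S(\hat w)-\mathcal E(W^\star)\to0$$
in probability. In particular, whenever $\mathbb E_qf^2$ is bounded,
$$\sum_i\hat w_if(x_i)=\mathbb E[W^\star f]+o_P(1),\qquad n\sum_i\hat w_i^2=\|W^\star\|^2+o_P(1).$$
The same holds for the signed weights, with $W\ge0$ removed from (2) and $W^\star=\pi(x)+\sigma Z$.

**Remark.** i) Each part of (2) corresponds to a range of degrees. Degrees below $m$ become constraints, and degrees above $m$ become the ridge $b_m\|W\|^2$. Degree $m$ contributes a systematic error and a sampling error. The weights cancel part of the sampling error by correlating with $Z$.

ii) Since $\mathbb E[WZ]\le\|W\|/\sqrt2$ for $W\ge0$, the sampling term can vanish only if $\alpha\ge2$. When $q=p$, it does vanish for $\alpha\ge2$ at $W\propto Z_+$, while signed weights need only $\alpha>1$. Thus the factor two of Wendel (1962) appears at every degree.

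iii) Translation and scaling extend the theorem to every isotropic Gaussian target.

### 3.1 Between the Critical Sample Sizes

Away from $n\asymp d^m$ the noise disappears. Let $W_m(x)$ minimize $\|W\|$ among $W\ge0$ such that $\mathbb E[WP]=\mathbb E_pP$ for all polynomials $P$ of degree at most $m$. Let $L_m$ be the $L^2(q)$ projection of $w_*$ onto these polynomials.

**Corollary 3.3.** Assume conditions 1 and 2 of Assumption 3.1, and $d^m\ll n\ll d^{m+1}$. Then $W_m$ is the positive part of a polynomial of degree at most $m$, and in probability
$$\frac1n\sum_i\big(n\hat w_i-W_m(x_i)\big)^2\to0,\qquad\frac nd\,\mathbb S(\hat w)-b_m\|W_m\|^2\to0.$$
For the signed weights the same limits hold with $L_m$ in place of $W_m$.

### 3.2 Comparison with Other Weights

By Corollary 3.3, the largest asymptotic bias over test functions with $\mathbb E_qf^2\le1$ is $\|W_m-w_*\|$. For the signed weights it is $\|L_m-w_*\|$.

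**Corollary 3.4.** In the setting of Corollary 3.3:

(i) $\|W_m-w_*\|^2\le\|L_m-w_*\|^2-\|W_m-L_m\|^2$.

(ii) For every fixed $j\ge m+2$,
$$\frac n{N_j}\Big|\sum_i\hat w_iH_j(x_i)\Big|^2=\|W_m\|^2+o_P(1),\qquad\text{and}\qquad\|W_m\|^2\le\|w_*\|^2-\|W_m-w_*\|^2.$$

Part (i) shows that non-negativity strictly reduces the worst-case bias whenever $L_m$ takes negative values.

The first quantity in (ii) is $n$ times the squared error, averaged over the Hermite polynomials of degree $j$. For self-normalized exact IS, the same proof gives $\|w_*\|^2$ when $w_*^2$ is uniformly integrable. So the black-box weights beat the exact weights on average, by at least the square of their own worst-case bias.

## 4 Examples

**Exact samples.** Let $q=p$. Then $W_m=1$, and Corollary 3.3 gives $\mathbb S(\hat w)\sim b_md/n$. Uniform weights give $d/n$ on average. With the median heuristic, the ratio is about $0.63$, $0.26$ and $0.08$ for $m=1,2,3$. At polynomial sample sizes the improvement in KSD is therefore a constant factor.

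**Short chains.** Independent Langevin diffusions started from a shifted Gaussian and stopped early produce $q=\mathcal N(\mu e_1,I_d)$. Fix $\mu>0$, so that $w_*=e^{\mu^2/2-\mu x_{(1)}}$, where $x_{(1)}$ is the first coordinate. For every $K$ there is an $R$ such that, for all $\sqrt d\le n\le d^K$,
$$\sum_i\hat w_i\,\mathbf 1\{x_{i,(1)}\le-R\}\le\tfrac12\,p(x_{(1)}\le-R)+o_P(1).$$
To see this, expand $\pi$ in Hermite polynomials of $x_{(1)}$. The norm bound in Theorem 3.2 gives $\mathbb E[W^\star\mid x_{(1)}]\le C(1+|x_{(1)}|)^m$, which is below $w_*/2$ for $x_{(1)}\le-R$ when $R$ is large. Exact IS estimates the same probability with error $O_P(n^{-1/2})$ in every dimension.

**Undetected bias.** Let $q=p\cdot(1+\phi(x_{(1)}))$, where $\phi\neq0$ is bounded by $1/2$ and orthogonal to polynomials of degree at most $m$. Then $W_m=1$. For $d^m\ll n\ll d^{m+1}$, the effective sample size is $n(1-o_P(1))$ and none of the bias is removed. A small weight variance therefore does not certify the proposal.

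## 5 Conclusion

For an isotropic Gaussian target, one convex program describes black-box importance sampling at all polynomial sample sizes above $\sqrt d$ and for all proposals within bounded two-sided $\chi^2$ divergence. Non-Gaussian targets, other kernels, and proposals whose divergence grows with $d$ remain open.

# Appendix

Constants may depend on $M,m,t$. For deterministic $Y$, we write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|_{L^r}\le C_{r,\delta}d^\delta Y$ for all $r\ge1$, $\delta>0$ and large $d$. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices.

Besides the Gaussian Poincaré, Efron–Stein and bounded differences inequalities, we use three standard results.

- **Hypercontractivity.** If $P$ has degree $j$ and $r\ge2$, then $\|P\|_{L^r(p)}\le(r-1)^{j/2}\|P\|_p$.
- **Matrix moments** (Chen et al., 2012, Theorem A.1). For independent positive semidefinite $D\times D$ matrices $Y_i$,
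$$\Big\|\,\big\|\textstyle\sum_iY_i\big\|_{op}\Big\|_{L^r}\le2\big\|\textstyle\sum_i\mathbb EY_i\big\|_{op}+C(r+\log D)\,\big\|\max_i\|Y_i\|_{op}\big\|_{L^r}.\tag{3}$$
- **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Suppose the fourth moments in a martingale difference array sum to $o(1)$, and the predictable variation tends in probability to a constant $\sigma^2$. Then the sum converges in law to $\mathcal N(0,\sigma^2)$.

## A Kernelized Stein Discrepancy

**Proof of Proposition 2.1.** For a multi-index $a$, let $H_a$ be the orthonormal Hermite polynomial and put $\chi_a(x)=g(x)H_a(\tilde x)$. Since $1/h=\varepsilon/(2(1-\varepsilon))$, Mehler's formula reads
$$k(x,x')=(1-\varepsilon^2)^{d/2}\sum_a\varepsilon^{|a|}\chi_a(x)\chi_a(x').$$
The Hermite recurrence gives $(\partial_l-x_l)\chi_a=-\sqrt{(1+\varepsilon)(a_l+1)}\,\chi_{a+e_l}$. Differentiate termwise and collect the terms with $a+e_l=b$, using $\sum_lb_l=|b|$. ∎

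**Lemma A.1.** Let $P$ have degree at most $j$, where $j\ge1$. For $0\le\varepsilon\le2t/d$, put $TP(x)=P(\tilde x)$.

(i) $\|P\|_{L^r(q)}\le C_r^j\|P\|_p$.

(ii) $\|TP-P\|_p\le(e^{Cj/\sqrt d}-1)\|P\|_p$.

(iii) $|\partial_uH_j(x)|^2\le j|H_{j-1}(x)|^2$ for every unit vector $u$.

(iv) If $j\le m$, $\mathbb E_pP=0$ and $\frac12\le\|P\|_p\le1$, then $\mathbb E_q\min(P_-,1)\ge c_1>0$.

*Proof.* (i) Combine $\mathbb E_q|P|^r\le(M\,\mathbb E_p|P|^{2r})^{1/2}$ with hypercontractivity. By Minkowski's inequality, the bound also holds for vector-valued polynomials.

(ii) We have $T=\exp(\frac12\log(1+\varepsilon)\,x\cdot\nabla)$. On polynomials of degree at most $j$, the number operator $x\cdot\nabla-\Delta$ has norm at most $j$. Also $\|\Delta P\|_p^2\le d\,\mathbb E_p\|\nabla^2P\|_F^2\le dj^2\|P\|_p^2$.

(iii) For $u=e_1$, use $\partial_1H_a=\sqrt{a_1}H_{a-e_1}$. Rotations act orthogonally on each $H_j$, which gives the general case.

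(iv) Hypercontractivity gives $\mathbb E_pP_-=\frac12\mathbb E_p|P|\ge c$. By the Paley–Zygmund inequality, $p(P_-\ge c')\ge c'$. Finally, $q(A)\ge p(A)^2/M$ for every set $A$. ∎

Let $\Phi_j$ be the matrix with rows $H_j(\tilde x_i)$, and put $b=\sum_{j>m}\xi_jN_j$. When $\varepsilon d\to t$, we have $\xi_jN_j/d\to t^{j-1}/(j-1)!$ and $\sum_{j\ge1}\xi_jN_j=d(1-\varepsilon)^{-d-1}$. Hence
$$\xi_mN_m/d\to e^ta_m,\qquad b/d\to e^tb_m.\tag{4}$$

**Lemma A.2.** For fixed $j>m$ and deterministic $\varepsilon\in[0,2t/d]$, we have $\|\Phi_j\Phi_j^\top/N_j-I\|_{op}\prec d^{-1/4}$. For the bandwidth of Assumption 3.1,
$$\sum_{j>m}\xi_j\Phi_j\Phi_j^\top=b(I+E),\qquad\|E\|_{op}=o_P(1).$$

*Proof.* Fix $\varepsilon$. All bounds below are in $L^r$, with $C=C_{r,\delta}$ independent of $j$.

By Poincaré's inequality and Lemma A.1(iii), $\operatorname{Var}_p|H_j|^2\le C^jN_jN_{j-1}\le C^jN_j^2/d$. By Lemma A.1(i) and (ii), the diagonal of $\Phi_j\Phi_j^\top$ is therefore within $C^jd^{\delta-1/2}N_j$ of $N_j$. The same lemma and (3) give $\|\Phi_j\|_{op}^2\le C^jd^\delta N_j$.

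The off-diagonal part equals four times the average, over uniform subsets $S\subset\{1,\dots,n\}$, of the block $\Phi_{j,S}\Phi_{j,S^c}^\top$. Given the points in $S^c$, this block has independent rows. Their second moment matrices have norm at most $C^j\|\Phi_{j,S^c}\|_{op}^2$. Their squared lengths have conditional moments of order $C^jn\|\Phi_{j,S^c}\|_{op}^2$. By (3), the block has norm at most $C^jd^\delta\sqrt{nN_j}$. Since $n/N_j\le Cd^{-1/2}$,
$$\|\Phi_j\Phi_j^\top-N_jI\|_{op}\le C^jd^{\delta-1/4}N_j.$$

This proves the first claim. Moreover $\sum_j\xi_jC^jN_j=Cd(1-C\varepsilon)^{-d-1}=O(d)$. So $\|E\|_{op}\prec d^{-1/4}$ for each fixed $\varepsilon\in[t/2d,2t/d]$.

On the event $\max_i|x_i|^2\le2d$, the entries of $E$ have $\varepsilon$-derivatives bounded by a power of $d$. Indeed, the series is the closed form from Proposition 2.1 minus finitely many polynomial terms. A union bound over a grid of polynomial size makes the estimate uniform in $\varepsilon$. ∎

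## B Proof of Theorem 3.2

We first rescale the degree $m$ features, so that all values of $\alpha$ can be treated together. Put
$$s=\min(\alpha,1),\qquad\bar\alpha=\max(\alpha,1),\qquad\beta=b_m/a_m,\qquad\lambda=\beta/\bar\alpha,$$
$$\psi(x)=\big(H_1(x),\dots,H_{m-1}(x),\sqrt s\,H_m(x)\big).$$
Call the last block *top* and the others *low*. The number of low coordinates is $N_-\le Cnd^{-1/2}$.

Let $\Sigma=\mathbb E_p\psi\psi^\top$. It equals $1$ on the low coordinates and $s$ on the top ones, and $\operatorname{tr}\Sigma=N_-+n/\bar\alpha$. Let $\Lambda$ be diagonal, equal to $0$ on the low coordinates and $\lambda$ on the top ones. Let $\Psi$ be the matrix with rows $\psi_i=\psi(x_i)$.

**Lemma B.1.** Let $x\sim q$, and let the vector $v$ and the matrix $Q$ be deterministic.

(a) $\|v\cdot\psi(x)\|_{L^r}\le C_r|v|$, $\ |\psi(x)|^2\prec n$, and $\|\Psi\|_{op}^2\prec n$.

(b) $\psi(x)^\top Q\psi(x)-\operatorname{tr}(Q\Sigma)\prec\|Q\|_{op}\,nd^{-1/2}$.

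(c) For all $\theta$, $\|(\theta\cdot\psi)_-\|+(\theta^\top\Lambda\theta)^{1/2}\ge c|\theta|$. With probability tending to one, the same holds for all $\theta$ with $\|(\Psi\theta)_-\|_n$ as the first term.

*Proof.* Part (a) follows from Lemma A.1(i) and (3).

For (b), Lemma A.1(iii) bounds the squared operator norm of the Jacobian of $\psi$ by
$$m\Big(\sum_{0\le j\le m-2}|H_j|^2+s|H_{m-1}|^2\Big),$$
whose mean under $p$ is $O(n/d)$. By Poincaré's inequality and hypercontractivity, the quadratic form has variance $O(\|Q\|_{op}^2n^2/d)$ under $p$. Now apply Lemma A.1(i).

For (c), it suffices to consider $\Theta=\{|\theta|=1,\ \theta^\top\Lambda\theta\le c_0^2\}$ for a small constant $c_0$. On $\Theta$ we have $\|\theta\cdot\psi\|_p\ge\frac12$, because either $s=1$ or $\lambda=\beta$. Thus $\mathbb E_q\min((\theta\cdot\psi)_-,1)\ge c_1$.

By symmetrization and contraction, the expected uniform deviation of the empirical version over $\Theta$ is at most
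$$C\Big(\sqrt{N_-/n}+\sup_\Theta|\theta_{\rm top}|/\sqrt{\bar\alpha}\Big)\le o(1)+Cc_0/\sqrt\beta.$$
Choose $c_0$ so that this is below $c_1/4$, and apply the bounded differences inequality. ∎

The proof has five steps. We write (2) as a saddle point problem, reduce (1) to a smooth regression, expand that regression in each sample point, prove a central limit theorem, and verify the saddle point conditions.

### Step 1: The limit problem

For $U(x,Z)\ge0$, a vector $\theta$ and a number $\tau\ge0$, define
$$\mathcal L(U;\theta,\tau)=\mathbb E\big[U(1-\theta\cdot\psi+\sqrt s\,\tau Z)\big]-\frac{\|U\|^2}2-\frac{\tau\|U\|}{\sqrt{\bar\alpha}}+\frac{\theta^\top\Lambda\theta+\lambda\tau^2}2.$$
This is $1$-strongly concave in $U$ and convex in $(\theta,\tau)$.

**Lemma B.2.** $\mathcal L$ has a saddle point $(U^\star;\theta^\star,\tau^\star)$ with $|\theta^\star|+\tau^\star\le C$, and $U^\star=b_mW^\star/\mathcal E(W^\star)$.

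*Proof.* Write $\zeta=1-\theta\cdot\psi+\sqrt s\,\tau Z$. The maximizer in $U$ is
$$U=\Big(1-\frac{\tau}{\sqrt{\bar\alpha}\,\|\zeta_+\|}\Big)_+\zeta_+,\tag{5}$$
and the maximum is
$$D(\theta,\tau)=\tfrac12\big(\|\zeta_+\|-\tau/\sqrt{\bar\alpha}\big)_+^2+\tfrac12(\theta^\top\Lambda\theta+\lambda\tau^2).$$

Suppose $D\le D(0,0)=\frac12$. Then $\theta^\top\Lambda\theta$, $\tau/\sqrt{\bar\alpha}$ and $\|\zeta_+\|$ are bounded. Jensen's inequality in $Z$ gives $\|(\theta\cdot\psi)_-\|\le\|\zeta_+\|$, so $|\theta|\le C$ by Lemma B.1(c). It follows that $\sqrt s\,\tau\le C$. Since $s=1$ or $\bar\alpha=1$, we get $\tau\le C$. So $D$ has a bounded minimizer $(\theta^\star,\tau^\star)$. Let $U^\star$ be the corresponding maximizer (5).

The maximizer (5) is unique and continuous in $(\theta,\tau)$. By the envelope theorem, $D$ and $\mathcal L(U^\star;\cdot)$ have the same derivative at $(\theta^\star,\tau^\star)$. This point therefore minimizes the convex function $\mathcal L(U^\star;\cdot)$, and we have a saddle point.

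Finally, use $s\bar\alpha=\alpha$ to minimize over $(\theta,\tau)$. The result is $\mathbb EU-\mathcal E(U)/(2b_m)$ if $\mathbb E[UH_j]=0$ for $1\le j<m$, and $-\infty$ otherwise. Since $\mathcal E$ is homogeneous of degree two, the maximizer is $b_mW^\star/\mathcal E(W^\star)$. ∎

As $\mathbb EU^\star=b_m/\mathcal E(W^\star)\in[b_m/M,1]$, formula (5) gives the form of $W^\star$ stated in the theorem.

### Step 2: Reduction to a smooth regression

Put $\gamma_i=e^{t/2}g(x_i)$. Since $|x_i|^2-d\prec\sqrt d$, we have $\max_i|\gamma_i-1|=o_P(1)$. Let $K'$ have entries $\gamma_i\gamma_l\sum_j\xi_jH_j(\tilde x_i)\cdot H_j(\tilde x_l)$, and define
$$\hat u=\arg\min_{u\ge0}\Big\{\frac{u^\top K'u}{2nb}-\frac1n\sum_iu_i\Big\},\qquad\bar u=\frac1n\sum_i\hat u_i.$$
By homogeneity, $n\hat w=\hat u/\bar u$ and $\bar u=b/(n\,\hat w^\top K'\hat w)$. Proposition 2.1 and (4) then give
$$\frac nd\,\mathbb S(\hat w)=\frac{b_m+o_P(1)}{\bar u}.\tag{6}$$

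Fix $\eta\in(0,1)$. Let $\ell$ be the convolution of $z_+^2/2$ with the uniform density on $[-\eta,\eta]$. Then
$$0\le\ell(z)-z_+^2/2\le\eta^2,\qquad|\ell'(z)-z_+|\le\eta,\qquad0\le\ell''\le1,$$
and $\ell''$ is Lipschitz. Put $\Lambda_\eta=\Lambda+\eta I$, and let $\hat\theta$ minimize
$$\mathcal J(\theta)=\frac1n\sum_i\ell(1-\theta\cdot\psi_i)+\frac12\theta^\top\Lambda_\eta\theta.$$
Set $r_i=1-\hat\theta\cdot\psi_i$ and $u_i=\ell'(r_i)$. Always $|\hat\theta|^2\le2/\eta$.

**Lemma B.3.** There is a constant $C$ independent of $\eta$ such that, with probability tending to one,
$$|\hat\theta|+\|\hat u\|_n\le C,\qquad\|\hat u-u\|_n\le C\sqrt\eta.$$

*Proof.* Put $v_i=\gamma_i\hat u_i$. The objective defining $\hat u$ is non-positive at its minimum, so Lemma A.2 gives $\|v\|_n\le C$. The optimality conditions are
$$v=\Big(y-\sum_{j\le m}\Phi_j\vartheta_j\Big)_+,\qquad y_i=\gamma_i^{-1}-(Ev)_i,\qquad\vartheta_j=\frac{\xi_j}b\Phi_j^\top v,$$
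and $\|y-1\|_n=o_P(1)$.

Let $\theta^\circ=(\vartheta_1,\dots,\vartheta_{m-1},\vartheta_m/\sqrt s)$, and let $\tilde\Psi$ have rows $\psi(\tilde x_i)$. With $y$ held fixed, these conditions say that $\theta^\circ$ is a stationary point, hence a minimizer, of
$$\tilde{\mathcal J}(\theta)=\tfrac12\|(y-\tilde\Psi\theta)_+\|_n^2+\tfrac12\theta^\top\tilde\Lambda\theta.$$
Here $\tilde\Lambda$ equals $b/(n\xi_j)$ on the low block $j$ and $sb/(n\xi_m)$ on the top block. By (4), $\|\tilde\Lambda-\Lambda\|_{op}=o_P(1)$.

Next let $P=\theta\cdot\psi$. The degree $m$ component of $TP-P$ is $(1+\varepsilon)^{m/2}-1$ times that of $P$. By Lemma A.1(ii), the other components have norm $O(d^{-1/2})|\theta|$. Thus $TP-P=c+\theta'\cdot\psi$ with $|c|+|\theta'|\le Cd^{-1/2}|\theta|$. Lemma B.1(a) now gives
$$\|(\tilde\Psi-\Psi)\theta\|_n\le o_P(1)|\theta|\qquad\text{uniformly in }\theta.$$

Both $\tilde{\mathcal J}(\theta^\circ)\le\tilde{\mathcal J}(0)$ and $\mathcal J(\hat\theta)\le\mathcal J(0)$ are bounded. Lemma B.1(c) therefore gives $|\theta^\circ|+|\hat\theta|\le C$. At these two points $|\tilde{\mathcal J}-\mathcal J|\le C\eta+o_P(1)$, so
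$$\tilde{\mathcal J}(\hat\theta)-\tilde{\mathcal J}(\theta^\circ)\le C\eta+o_P(1).$$
For real $z,z'$ we have $\frac12z_+^2-\frac12z_+'^2-z'_+(z-z')\ge\frac12(z_+-z'_+)^2$. Since $\theta^\circ$ is stationary, the left side of the last display is at least $\frac12\|(y-\tilde\Psi\hat\theta)_+-v\|_n^2$. Finally, $\|(y-\tilde\Psi\hat\theta)_+-u\|_n\le\eta+o_P(1)$. ∎

### Step 3: Leaving one point out

In Steps 3 and 4, $\eta$ is fixed and constants may depend on it. Let $\hat\theta_i$ minimize $\mathcal J$ with the $i$th term removed. Let $A$ and $A_i$ be the Hessians of the full and reduced objectives at their minimizers; both dominate $\eta I$. Define
$$\zeta_i=1-\hat\theta_i\cdot\psi_i,\qquad\kappa_i=\frac{\psi_i^\top A_i^{-1}\psi_i}n,\qquad\kappa=\frac{\operatorname{tr}(\Sigma A^{-1})}n\le\frac2\eta.$$

For $\kappa\ge0$, let $\omega_\kappa(z)$ be the unique solution of $\omega=\ell'(z-\kappa\omega)$. It satisfies
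$$|\omega_\kappa(z)|\le|z|+1,\qquad\Big|\omega_\kappa(z)-\frac{z_+}{1+\kappa}\Big|\le\eta,\qquad\omega_\kappa'(z)=\frac{\ell''}{1+\kappa\ell''}\in[0,1],$$
where $\ell''$ is evaluated at $z-\kappa\omega_\kappa(z)$. Both $\omega_\kappa$ and $\omega'_\kappa$ are Lipschitz in $z$, and Lipschitz in $\kappa$ with constant $C(1+|z|)$.

**Lemma B.4.** We have
$$\hat\theta-\hat\theta_i=\frac{\omega_{\kappa_i}(\zeta_i)}nA_i^{-1}\psi_i+\mathbf e_i,\qquad|\mathbf e_i|\prec\frac1n.\tag{7}$$
Moreover, up to errors $O_\prec(d^{-1/4})$,
$$u_i=\omega_\kappa(\zeta_i),\qquad r_i=\zeta_i-\kappa\omega_\kappa(\zeta_i),\qquad\ell''(r_i)\frac{\psi_i^\top A^{-1}\psi_i}n=\kappa\,\omega'_\kappa(\zeta_i).\tag{8}$$

*Proof.* Let $\Delta$ be the first term on the right of (7). The point $x_i$ is independent of $\hat\theta_i$, $A_i$ and the other points. By Lemma B.1(a), $\zeta_i\prec1$ and $\Delta\cdot\psi_l\prec n^{-1/2}$ for $l\ne i$.

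At $\hat\theta_i+\Delta$, the $i$th term of $\mathcal J$ has gradient $-\omega_{\kappa_i}(\zeta_i)\psi_i/n=-A_i\Delta$. This cancels the first-order Taylor term of the remaining gradient. Hence
$$\nabla\mathcal J(\hat\theta_i+\Delta)=\frac1n\sum_{l\ne i}R_l\psi_l,\qquad|R_l|\le C(\Delta\cdot\psi_l)^2\prec\frac1n.$$
Its norm is at most $\|\Psi\|_{op}|R|/n\prec1/n$. Strong convexity gives (7).

It follows that $r_i=\zeta_i-\kappa_i\omega_{\kappa_i}(\zeta_i)+O_\prec(n^{-1/2})$, and that $(\hat\theta-\hat\theta_i)\cdot\psi_l\prec n^{-1/2}$ for $l\neq i$. Since $\ell''$ is Lipschitz,
$$\big\|A-A_i-\ell''(r_i)\psi_i\psi_i^\top/n\big\|_{op}\prec n^{-1/2}.$$
A positive rank-one update changes $\operatorname{tr}(\Sigma A_i^{-1})$ by at most $1/\eta$. So $\operatorname{tr}(\Sigma A_i^{-1})/n=\kappa+O_\prec(n^{-1/2})$.

By Lemma B.1(b) and $n\ge\sqrt d$, we get $\kappa_i=\kappa+O_\prec(d^{-1/4})$. This proves the first two relations in (8). The third follows from the Sherman–Morrison formula. ∎

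### Step 4: A central limit theorem

Let $\bar\theta$ be the mean of $\hat\theta$, let $\tilde\theta=\hat\theta-\bar\theta$, and let $\tau^2$ be the mean of $|\tilde\theta|^2$. Define
$$\zeta=1-\bar\theta\cdot\psi(x)+\sqrt s\,\tau Z.$$

**Lemma B.5.** We have $|\tilde\theta|^2=\tau^2+o_P(1)$ and $|\tilde\theta_{\rm low}|=o_P(1)$. Also $v\cdot\tilde\theta=o_P(1)$ for bounded deterministic $v$. For every admissible $G$,
$$\frac1n\sum_iG(x_i,\zeta_i)-\mathbb EG(x,\zeta)\to0\quad\text{in probability}.\tag{9}$$

*Proof.* **Concentration.** By (7), $|\hat\theta-\hat\theta_i|\prec n^{-1/2}$. Also $v\cdot(\hat\theta-\hat\theta_i)\prec1/n$ for every bounded $v$ independent of $x_i$. Taking $v=\hat\theta_i-\bar\theta$ gives
$$|\hat\theta-\bar\theta|^2-|\hat\theta_i-\bar\theta|^2\prec1/n.$$
By the Efron–Stein inequality, $|\tilde\theta|^2$ and $v\cdot\hat\theta$ (for deterministic $v$) have variance $\prec1/n$. Summing over the low coordinates bounds the mean of $|\tilde\theta_{\rm low}|^2$ by $O_\prec(N_-/n)=o(1)$.

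**Predictable variation.** Let $\mathsf E_i$ denote expectation given $x_1,\dots,x_i$, and put
$$\delta_i=(\mathsf E_i-\mathsf E_{i-1})\hat\theta=(\mathsf E_i-\mathsf E_{i-1})(\hat\theta-\hat\theta_i),\qquad V=\sum_i\mathsf E_{i-1}[\delta_i\delta_i^\top].$$
Then $\tilde\theta=\sum_i\delta_i$ and $|\delta_i|\prec n^{-1/2}$. For each unit vector $v$, (7) and Lemma B.1(a) give
$$\mathsf E_{i-1}(v\cdot\delta_i)^2\le Cn^{-2}+2\,\mathsf E_{i-1}|\mathbf e_i|^2.$$
The right side does not depend on $v$. Hence $\|\mathsf E_{i-1}[\delta_i\delta_i^\top]\|_{op}\prec n^{-2}$ and $\|V\|_{op}\prec1/n$.

Next,
$$|\tilde\theta|^2-\operatorname{tr}V=\sum_i\Big(2\,\delta_i\cdot\mathsf E_{i-1}\tilde\theta+|\delta_i|^2-\mathsf E_{i-1}|\delta_i|^2\Big).$$
The summands are martingale differences with $L^2$ norm $\prec1/n$. Thus $\operatorname{tr}V-\tau^2\to0$ in $L^2$. Since $N_-\|V\|_{op}\prec d^{-1/2}$, also $\operatorname{tr}(V\Sigma)-s\tau^2\to0$ in $L^2$.

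**Gaussian limit.** Let $x,x'\sim q$ be fresh independent points. Given $(x,x')$, the pair $(\tilde\theta\cdot\psi(x),\tilde\theta\cdot\psi(x'))$ is a sum of martingale differences. By Lemma B.1(a) and (b),
$$\delta_i\cdot\psi(x)\prec n^{-1/2},\qquad\psi(x)^\top V\psi(x)-\operatorname{tr}(V\Sigma)\prec d^{-1/2},\qquad\psi(x)^\top V\psi(x')\prec n^{-1/2}.$$
Pass to a subsequence along which $s\tau^2$ converges. By Markov's inequality, the hypotheses of the martingale central limit theorem hold uniformly over a set of pairs $(x,x')$ whose probability tends to one. With the Cramér–Wold device, the conditional law of the pair therefore approaches $\mathcal N(0,s\tau^2I_2)$ in bounded Lipschitz distance, in probability.

**Averages.** Let $\hat\theta_{12}$ be the minimizer with the first two points removed. By strong convexity it is within $O_\prec(n^{-1/2})$ of $\hat\theta_1$, $\hat\theta_2$ and $\hat\theta$. So $\zeta_i=1-\hat\theta_{12}\cdot\psi_i+O_\prec(n^{-1/2})$ for $i=1,2$. Likewise, $\hat\theta_{12}$ can replace $\hat\theta$ at the fresh points.

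The triples $(x_1,x_2,\hat\theta_{12})$ and $(x,x',\hat\theta_{12})$ have the same law. Hence, if $G$ is bounded and Lipschitz in its second argument, the mean of $G(x_1,\zeta_1)$ is $\mathbb EG+o(1)$. The mean of $G(x_1,\zeta_1)G(x_2,\zeta_2)$ is $(\mathbb EG)^2+o(1)$. Chebyshev's inequality gives (9) for such $G$.

All moments of $\zeta_i$ and $\zeta$ are bounded, so an admissible $G$ is bounded in $L^{3/2}$. Truncation gives the general case. ∎

### Step 5: Identifying the limit

Below, $\mathbb E$ and $\|\cdot\|$ integrate over $(x,Z)$ only, with the random scalar $\kappa$ held fixed. We may use (9) for the functions built from $\omega_\kappa$ and $\omega_\kappa'$: apply it on a finite grid in $[0,2/\eta]$ and use Lipschitz continuity in $\kappa$. Write
$$\Omega=\omega_\kappa(\zeta),\qquad\nu=s\,\mathbb E\,\omega'_\kappa(\zeta)+\lambda+\eta.$$
Gaussian integration by parts gives
$$\tau\nu=\sqrt s\,\mathbb E[\Omega Z]+(\lambda+\eta)\tau.\tag{10}$$
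We claim that
$$\big|\Lambda_\eta\bar\theta-\mathbb E[\Omega\psi]\big|=o_P(1),\qquad\tau^2\nu=\kappa\|\Omega\|^2+o_P(1),\qquad\kappa\nu=\frac1{\bar\alpha}+o_P(1).\tag{11}$$

*First relation.* The optimality condition for $\hat\theta$ is
$$\Lambda_\eta\hat\theta=\frac1n\sum_iu_i\psi_i.\tag{12}$$
Put $\Gamma(\kappa)=\Lambda_\eta\bar\theta-\mathbb E[\omega_\kappa(\zeta)\psi]$. By (12), (8) and Lemma B.5, $v\cdot\Gamma(\kappa)=o_P(1)$ for each deterministic unit vector $v$. The deterministic map $\Gamma$ is Lipschitz in norm, by Lemma B.1(a). Taking $v$ parallel to $\Gamma(\kappa')$ for each $\kappa'$ in a fine grid gives $|\Gamma(\kappa)|=o_P(1)$.

*Second relation.* Take the inner product of (12) with $\hat\theta$. Using $\hat\theta\cdot\psi_i=1-r_i$, (8) and Lemma B.5, we get
$$\bar\theta^\top\Lambda_\eta\bar\theta+(\lambda+\eta)\tau^2=\mathbb E\big[\Omega(\bar\theta\cdot\psi-\sqrt s\,\tau Z+\kappa\Omega)\big]+o_P(1).$$
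The terms containing $\bar\theta$ cancel by the first relation. Now use (10).

*Third relation.* Expanding $\operatorname{tr}(AA^{-1})$ gives
$$N_-+N_m=\operatorname{tr}(\Lambda_\eta A^{-1})+\sum_i\ell''(r_i)\frac{\psi_i^\top A^{-1}\psi_i}n.$$
Multiply by $s/n$. The left side becomes $1/\bar\alpha+o(1)$. The first term on the right becomes $(\lambda+\eta)\kappa+O(N_-/n)$. By (8) and (9), the second becomes $s\kappa\,\mathbb E\omega'_\kappa(\zeta)+o_P(1)$. This proves (11).

From here on, constants do not depend on $\eta$. By Lemma B.3 and $|\hat\theta|^2\le2/\eta$, we have $|\bar\theta|+\tau\le C$ for large $d$. The last relation in (11) gives $\kappa\le1/\beta+o_P(1)$. Multiply the second relation by $\kappa$ and by $\nu$, use the third, and take square roots:
$$\frac\tau{\sqrt{\bar\alpha}}=\kappa\|\Omega\|+o_P(1),\qquad\tau\nu=\frac{\|\Omega\|}{\sqrt{\bar\alpha}}+o_P(1).\tag{13}$$

Let $U=\zeta_+/(1+\kappa)$, so that $|U-\Omega|\le\eta$. Let $\rho$ denote any quantity bounded by $C\eta+o_P(1)$.

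By (10), (11) and (13), the gradient of $\mathcal L(U;\cdot)$ at $(\bar\theta,\tau)$ has norm $\rho$. Convexity and the bound in Lemma B.2 give
$$\mathcal L(U;\bar\theta,\tau)\le\mathcal L(U;\theta^\star,\tau^\star)+\rho.$$
Also, $U$ maximizes $\mathbb E[U'\zeta]-\frac12\|U'\|^2-\kappa\|U\|\,\|U'\|$ over $U'\ge0$. By (13),
$$\mathcal L(U^\star;\bar\theta,\tau)\le\mathcal L(U;\bar\theta,\tau)+\rho.$$
The saddle point property and strong concavity now give
$$\mathcal L(U^\star;\theta^\star,\tau^\star)\le\mathcal L(U^\star;\bar\theta,\tau)\le\mathcal L(U;\theta^\star,\tau^\star)+\rho\le\mathcal L(U^\star;\theta^\star,\tau^\star)-\tfrac12\|U-U^\star\|^2+\rho.$$
Hence $\|\Omega-U^\star\|\le C\sqrt\eta+o_P(1)$.

For admissible $F$, this bound, Lemma B.3, (8) and (9) give
$$\Big|\frac1n\sum_iF(x_i,\hat u_i)-\mathbb EF(x,U^\star)\Big|\le C\sqrt\eta\,\big(1+\|(B(x_i))_i\|_n\big)+o_P(1).$$
The left side does not depend on $\eta$, so it tends to zero in probability. Taking $F(x,u)=u$ gives $\bar u=\mathbb EU^\star+o_P(1)$, which is bounded away from zero. Both limits in the theorem follow from $n\hat w=\hat u/\bar u$, Lemma B.2 and (6).

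For the signed weights, drop the constraints $u\ge0$ and $U\ge0$. Replace the positive parts of residuals by the residuals themselves, and take $\ell(z)=z^2/2$, so that $\omega_\kappa(z)=z/(1+\kappa)$. Lemma B.1(c) still applies because $|z|\ge z_-$, and every other step is unchanged. ∎

## C Proofs of the Corollaries

**Proof of Corollary 3.3.** Minimize $\|(1-P)_+\|$ over polynomials $P$ of degree at most $m$ with $\mathbb E_pP=0$. By Lemma A.1(iv), there is a minimizer with $\|P\|_p\le C$. The function $U=(1-P)_+$ is orthogonal in $L^2(q)$ to all such polynomials, so $\mathbb EU=\|U\|^2$. Also $\mathbb E[w_*U]\ge1$, so $\|U\|^2\ge1/M$.

Put $\pi_m=(1-P)/\mathbb EU$. Then $\|\pi_m\|_p\le C$, and $(\pi_m)_+$ matches the moments of $p$ up to degree $m$. For every $W(x,Z)\ge0$,
$$\|W-(\pi_m)_+\|^2\le\|W\|^2-\|(\pi_m)_+\|^2-2\,\mathbb E\big[\pi_m\big(W-(\pi_m)_+\big)\big].\tag{14}$$
The last term vanishes if $W$ matches the same moments. Hence $W_m=(\pi_m)_+$.

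Passing to subsequences, there are two cases.

*Case 1: $n\le d^{m+1/2}$.* Apply Theorem 3.2 at degree $m$, where $\alpha\to\infty$. The function $W_m\cdot(1+2\|W_m\|\operatorname{sign}(Z)/\sqrt\alpha)$ is feasible for large $\alpha$ and makes the bracket in $\mathcal E$ vanish. So $\mathcal E(W^\star)\le b_m\|W_m\|^2+o(1)$. This gives $\|W^\star\|^2\le\|W_m\|^2+o(1)$ and $|\mathbb E[W^\star H_m]|=O(\alpha^{-1/2})$. By (14), $\|W^\star-W_m\|\to0$, and then $\mathcal E(W^\star)=b_m\|W_m\|^2+o(1)$.

*Case 2: $n>d^{m+1/2}$.* Apply the theorem at degree $m+1$, where $\alpha\to0$. Uniformly in $W$,
$$\mathcal E(W)=\big(b_{m+1}+a_{m+1}+O(\sqrt\alpha)\big)\|W\|^2=(b_m+o(1))\|W\|^2.$$
The constraints in (2) now match the moments up to degree $m$, so (14) gives the same conclusions.

In both cases, take $F(x,u)=(u-W_m(x))^2$, which is admissible by Lemma A.1(i). Without positive parts, the same argument gives $L_m$ for the signed weights. ∎

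**Proof of Corollary 3.4.** Taking $W=w_*$ in (14) gives
$$\|w_*-W_m\|^2\le\|w_*\|^2-\|W_m\|^2.$$
The functions $w_*$ and $W_m$ have the same projection $L_m$ onto polynomials of degree at most $m$. Therefore
$$\|w_*\|^2=\|L_m\|^2+\|w_*-L_m\|^2,\qquad\|W_m\|^2=\|L_m\|^2+\|W_m-L_m\|^2.$$
These relations prove (i) and the inequality in (ii).

By Lemma A.2 with $\varepsilon=0$, the first quantity in (ii) equals $(1+o_P(1))\,n|\hat w|^2$. By Corollary 3.3, this is $\|W_m\|^2+o_P(1)$. ∎
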